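# Target Networks Stabilize Off-policy Bootstrapping with Every Linear Model That Generalizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that consistency in supervised regression is the only property a linear model needs for off-policy temporal difference learning with a target network to converge. The features are arbitrary and may interpolate the data. One batch of independent transitions is replayed forever, and nothing is clipped, projected or reweighted. If the transitions have a bounded density with respect to the data distribution, the iterates converge with probability tending to one, and their limit estimates the true values at the regression rate. On non-atomic data distributions and tasks without self-loops, this density condition is exact: when it fails, some consistent model diverges at every positive discount factor. The guarantee has a finite-sample form that depends on the model only through its regression bias and variance. We also show that the target window need not grow with the condition number of the features. Finally, we give error bounds for Q-learning that maximizes over unseen actions.

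## 1. Introduction

Off-policy evaluation asks for the value of a target policy when the available transitions were gathered in some other way. The usual tool is temporal difference (TD) learning, which fits a model to targets built from its own predictions. Together with function approximation and off-policy data, this feedback forms the deadly triad, and it can drive the estimates to infinity (Baird, 1995).

Che et al. (2024) studied TD with a target network and an over-parameterized linear model, an algorithm they call OTTD. Let $M$ and $N$ hold the features of the current and next state-action pairs. They proved that OTTD converges if $NM^\dagger$ has norm at most one, and they verified this condition when every pair used for bootstrapping is also a training input. In that case the model acts on the data as a lookup table. With independent transitions in a large state space, the next pairs are new, so the algorithm must rely on generalization. The entries of $NM^\dagger$ can then have both signs, and nothing keeps its norm small. Their work leaves open whether a model that generalizes can be bootstrapped safely.

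Section 3 answers this question for all linear models at once. Take any features whose minimum-norm least-squares fit is consistent in ordinary regression. If the transition density is bounded, OTTD converges with probability tending to one, and its error is at most of the order of the regression error. Conversely, a bounded density is necessary for such a guarantee to hold over all consistent models. Bias and variance bounds from the theory of benign overfitting thus become convergence theorems for bootstrapping, with no further analysis of the features.

The two standard arguments do not give this result. Contraction fails because every weighted $\ell_p$ norm of $NM^\dagger$ can tend to infinity. Uniform convergence fails because an interpolating model has training error zero on noisy labels. We instead control the characteristic polynomial of $NM^\dagger$, adapting a method from random matrix theory (Bordenave et al., 2022). After the expected dynamics are factored out, the fluctuation of this polynomial is bounded by the variance term of the regression risk.

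Section 4 treats the target window. The window in Che et al. (2024) grows with the condition number of the Gram matrix, because each window must nearly memorize its targets. We show that it suffices to fit their noiseless part to constant accuracy. For a broad family of interpolating models, one window then works for all large sample sizes.

Finally, Section 5 turns to control. We bound the error of Q-learning without restricting its maximum to seen actions, and we extend one of the guarantees to nonlinear models.

## 2. Background

**Notation.** For a matrix $A$, we write $A^\dagger$ for its pseudoinverse and $\rho(A)$ for its spectral radius. For a function, $\|f\|$ is the $L^2(\lambda)$ norm, with $\lambda$ defined below. For an operator, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm. The Euclidean norm is $|\cdot|$, and $\|y\|_n=|y|/\sqrt n$ for $y\in\mathbb C^n$. The letter $c$ denotes absolute constants.

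**Markov Decision Process.** The state space $\mathcal S$ is standard Borel, the action space $\mathcal A$ is finite, and $\mathcal X=\mathcal S\times\mathcal A$. At a pair $x$, the environment returns a next state and a reward in $[-1,1]$ with mean $r(x)$. The discount factor is $\gamma\in(0,1)$, and $h=1/(1-\gamma)$. Drawing the next action from the target policy $\pi$ gives a Markov kernel $P$ on $\mathcal X$. The value function solves $q_\pi=r+\gamma Pq_\pi$.

**Offline Value Prediction.** The dataset is $\{(x_i,r_i,x_i')\}_{i=1}^n$. Given the inputs $x_1,\dots,x_n$, the outcomes $(r_i,x_i')$ are independent, with $x_i'\sim P(\cdot\mid x_i)$. In asymptotic statements the inputs are drawn independently from a distribution $\lambda$, which need not be stationary. In finite-sample statements they are arbitrary and fixed. The coverage condition is

$$P(\cdot\mid x)\le C\lambda\quad\text{for all }x. \tag{1}$$

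This is the one-step condition of Munos (2003) and Xie and Jiang (2021), often called pushforward concentrability. It implies $C\ge1$. We write $\Lambda=\sqrt C\,h$.

**Linear Function Approximation.** A *model* specifies, for each $n$, a measurable feature map $\phi$ from $\mathcal X$ to a separable Hilbert space. The map may depend on the inputs, but not on the outcomes. Kernel machines, infinitely wide networks in the tangent kernel regime, and linear heads on independently pretrained networks are all examples.

The matrices $M$ and $N$ have rows $\phi(x_i)^\top$ and $\phi(x_i')^\top$, and $R=(r_i)_i$. The model is *over-parameterized* if the rows of $M$ are linearly independent.

**Supervised Consistency.** The minimum-norm least-squares fit of labels $y\in\mathbb R^n$ is

$$(Ly)(x)=\phi(x)^\top M^\dagger y=\sum_{j=1}^n \ell_j(x)\,y_j .$$

Let $\Pi g=L(g(x_1),\dots,g(x_n))$ be the fit of a noiseless function $g$, and define

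$$V=\sum_j\|\ell_j\|^2,\qquad \beta=\sup_{\|f\|\le1}\|\Pi Pf-Pf\|,\qquad \kappa=\sup_{\|y\|_n\le1}\|Ly\| .$$

If the labels are $g(x_i)$ plus independent centered noise of variance one, the mean squared error of the fit is $\|\Pi g-g\|^2+V$. So $V$ is the usual variance term, and $\beta$ is the largest bias on one-step conditional expectations. The number $\kappa$ measures sensitivity to the labels. It always satisfies $\kappa\le\sqrt{nV}$, and the main theorem places no condition on it.

**Definition 2.1.** A model is *consistent* if there are events $\Omega_n$, determined by the inputs and with probability tending to one, such that for every bounded measurable $g$,

$$\mathbb E\big[\mathbf 1_{\Omega_n}(\|\Pi g-g\|^2+V)\big]\to0 .$$

This is mean-square consistency in the sense of Stone (1977), required only for the input law $\lambda$ and allowing a rare set of bad inputs. It makes no reference to the dynamics.

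## 3. Target TD without a Norm Condition

### 3.1 Over-parameterized Target TD

With window $m$ and a learning rate satisfying $0<\eta\|MM^\top\|/n\le1$, the OTTD update is

$$\theta_{t+1}=\theta_t-\frac{\eta}{n}M^\top\big[M\theta_t-R-\gamma N\theta_{m\lfloor t/m\rfloor}\big]. \tag{2}$$

The initial parameter lies in the row space of $M$, for instance at zero. We call OTTD *stable* if, for all sufficiently large $m$, it converges to a common limit from all such initial parameters. This section needs no assumption on the rank of $M$.

Write $W=NM^\dagger$, so that $W_{ij}=\ell_j(x_i')$. If $\rho(\gamma W)<1$, then OTTD is stable, with limit

$$\theta^*=M^\dagger(I-\gamma W)^{-1}R,\qquad \hat Q=\phi^\top\theta^* .$$

If $\rho(\gamma W)>1$, then for large windows the iterates are unbounded from almost every initial parameter. Criteria of this kind are known (Che et al., 2024; Wu et al., 2025), and Appendix A.2 recalls the argument. The task is to decide when the criterion holds.

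### 3.2 Consistency Implies Convergence

Our main result characterizes the tasks on which generalization is enough.

**Theorem 3.1.** *Suppose that $\lambda$ is non-atomic and that $x_1'\ne x_1$ almost surely. The following statements are equivalent.*

1. *For some finite $C$, the bound $P(\cdot\mid x)\le C\lambda$ holds for $\lambda$-almost every $x$.*
2. *For every consistent model, OTTD is stable with probability tending to one.*
3. *For every consistent model, OTTD is stable with probability tending to one, and*

$$\|\hat Q-q_\pi\|=O_{\mathbb P}\big(\|\Pi q_\pi-q_\pi\|+\sqrt V\big)=o_{\mathbb P}(1).$$

*The implication from 1 to 3 holds without the two opening assumptions. If 1 fails, there is a consistent over-parameterized model with $\rho(NM^\dagger)\to\infty$ in probability.*

Statement 1 does not involve the discount factor. It therefore gives $\rho(NM^\dagger)\le1+o_{\mathbb P}(1)$ for every consistent model. The proof is in Appendix A.4.

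**Remark 3.2.** The theorem cannot be proved by contraction in a weighted $\ell_p$ norm. Take a consistent histogram rule and add $n^{-3/4}(-1)^j$ to its $j$-th weight away from the inputs. The resulting rule is still consistent, and it is realized by features as in Appendix A.4. Yet $W$ maps the vector $((-1)^j)_j$ to a vector whose entries are all at least $n^{1/4}-1$.

### 3.3 Value Prediction Error Bound

The positive part of Theorem 3.1 follows from a finite-sample bound. Let $\sigma^2=\max_i\operatorname{Var}(r_i+\gamma q_\pi(x_i'))$, which is at most $h^2$.

**Theorem 3.3.** *Fix any inputs and any features, and suppose that*

- *the coverage condition (1) holds;*
- *the bias satisfies $\Lambda\beta\le1/4$.*

*Then for every $\delta\in(0,1)$, with probability at least $1-\delta-150\,C^2h^3V$, OTTD is stable and*

$$\|\hat Q-q_\pi\|\le\frac{\sqrt C}{(1-\gamma)\sqrt\delta}\Big(5\,\|\Pi q_\pi-q_\pi\|+12\,\sigma\sqrt V\Big).$$

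The bound contains no dimension, condition number, covering number or moment beyond the second. The bias $\beta$ only has to fall below a constant, after which the rate is set by how well the model learns $q_\pi$ itself. By comparison, the statistical error in Che et al. (2024) decays with the smallest visit count, so it does not decay when pairs are seen only once.

The proof, in Appendices A.2 and A.3, uses only the weights $\ell_j$. It therefore also applies to the fitted iteration $y\leftarrow R+\gamma Wy$ of any linear smoother, including ridge regression and local polynomials.

### 3.4 Special Case of Features That Memorize

The following family splits the features into a part that generalizes and a part that memorizes, as is common in the study of benign overfitting (Bartlett et al., 2021).

**Proposition 3.4.** *Let $\phi=(\psi,\,n^{1/3}\zeta)$, where*

- *$\psi$ is fixed, $|\psi(x)|\le1$, and the functions $\psi^\top\theta$ are dense in $L^2(\lambda)$;*
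- *with probability tending to one, the matrix $(\zeta(x_i)^\top\zeta(x_j))_{ij}$ has eigenvalues in $[1/2,2]$, and $\|\zeta^\top w\|^2\le n^{-3/2}|w|^2$ for all $w$.*

*Then the model is consistent. With probability tending to one, it is over-parameterized, $\kappa\le3$, and $V\le20n^{-1/2}$.*

For non-atomic $\lambda$, one choice of $\zeta$ is the vector of indicators of the inputs, which Che et al. (2024) append to their features in the Four Room task. A choice that does not depend on the data consists of $D=\lceil n^{3/2}\rceil$ functions that are independent fair signs under $\lambda$, each divided by $\sqrt D$. Its eigenvalue condition follows from Vershynin (2018, Theorem 4.6.1).

## 4. Learning with a Short Window

We now assume over-parameterization. Let

$$K=MM^\top/n,\qquad U=(I-\eta K)^m,\qquad \omega=\text{the smallest eigenvalue of }\eta K .$$

The analysis of Che et al. (2024) makes $U$ small, which takes a window of order at least $1/\omega$. We need $U$ to be small only on noiseless targets. Define

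$$\epsilon_m=\sup_{\|f\|\le1}\big\|U\,(Pf(x_i))_i\big\|_n .$$

This is the training error that remains after $m$ gradient steps on the labels $Pf(x_i)$.

**Theorem 4.1.** *Fix the inputs, an over-parameterized model and a window $m$. Suppose that*

- *the coverage condition (1) holds;*
- *$\Lambda(\beta+2\kappa\epsilon_m)\le1/2$.*

*Then OTTD with window $m$ converges to $\theta^*$ with probability at least*

$$1-c\,(1+\kappa)^2C^4h^4\,V\log^2(e/\omega).$$

The condition number now appears only inside a logarithm in the failure probability.

**Corollary 4.2.** *Assume (1), and use a model from Proposition 3.4 with $\eta=1/2$. There is an $m_0$, independent of $n$, such that for every fixed $m\ge m_0$, OTTD converges with probability tending to one and its limit is consistent for $q_\pi$.*

The limit still interpolates every Bellman equation in the dataset, but that memorization can be spread over many windows. The proofs are in Appendices A.5 and A.6.

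## 5. Offline Control with Target Q-learning

In this section the reward equals $r(x)$, as in Che et al. (2024), and $P$ denotes the next-state kernel. Coverage takes the following form: there is a measure $\nu$ on $\mathcal S$ such that

$$P(\cdot\mid x)\le C\nu\ \text{ for all }x,\qquad \nu\le\lambda(\cdot\times\{a\})\ \text{ for all }a. \tag{3}$$

Let $v_Q(s)$ be $\max_aQ(s,a)$ clipped to $[-h,h]$, with the maximum taken over all actions. Starting from $Q_0=0$, window $k$ runs $m$ gradient steps on the labels $r(x_i)+\gamma v_{Q_k}(s_i')$ and produces $Q_{k+1}$.

We also consider *rounding to $b$ levels*. For each window, $[-h,h]$ is split in advance into at most $b$ intervals of length at most $4h/b$. Each bootstrapped value is then replaced by the midpoint of its interval. Let $q^*$ be the optimal value function, and put

$$\beta^*=\sup_{\|v\|_\infty\le h}\|(\Pi-I)(r+\gamma Pv)\|.$$

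**Theorem 5.1.** *Fix the inputs and an over-parameterized model. Assume (3) and $m\ge\omega^{-1}\log(3\sqrt n)$.*

*(a) With rounding to $b$ levels, for every $k\ge1$,*

$$\mathbb E\|Q_k-q^*\|\le\gamma^kh+\Lambda\Big(\beta^*+\frac{2h}{b}+3h\sqrt{Cb^kV}\Big).$$

*(b) Without rounding,*

$$\mathbb E\sup_{k\ge1}\big(\|Q_k-q^*\|-\gamma^kh\big)\le\Lambda\beta^*+c\,\Lambda h\Big(\sqrt V+\min\big\{\kappa(CV)^{1/4},\ \sqrt{Cn}\,V\big\}\Big).$$

For a consistent model, $\beta^*$ and $V$ tend to zero in probability (Lemma A.3). Part (a) then shows that every consistent over-parameterized model learns $q^*$, provided $k$ and $b$ grow slowly enough. Part (b) allows training to continue forever when $\kappa$ stays bounded, as in Proposition 3.4, or when $V=o(n^{-1/2})$.

The argument for part (a) also applies beyond linear models.

**Corollary 5.2.** *Assume (3). At each target update, refit with any deterministic regression algorithm that satisfies the following conditions:*

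- *on i.i.d. examples with inputs from $\lambda$ and bounded labels, its output converges to the regression function in $L^2(\lambda)$, in probability;*
- *for some constant $\kappa$, with probability tending to one, its outputs on any two label vectors $y,y'$ are within $\kappa\|y-y'\|_n$ in $L^2(\lambda)$.*

*Round to $b$ levels, drawing the cut points from continuous distributions independently for each update. Then for fixed $k$ and $b$,*

$$\|Q_k-q^*\|\le\gamma^kh+2h^2/b+o_{\mathbb P}(1).$$

Both results are proved in Appendix A.7.

## 6. Related Work

Fitted value iteration converges on every dataset when the weights are nonnegative and sum to at most one (Gordon, 1995; Ormoneit and Sen, 2002). Least-squares weights usually do not have this property. Other guarantees for target networks use regularization, truncation or spectral assumptions (Zhang et al., 2021; Chen et al., 2023; Fellows et al., 2023; Lee, 2026). Wu et al. (2025) give exact algebraic criteria for convergence. Our results show when such a criterion is met by sampled data.

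Statistical analyses of fitted iteration typically draw fresh data at each step or use uniform convergence over the function class (Munos and Szepesvári, 2008; Haußmann et al., 2026). For linear models, the sample size is taken larger than the dimension (Perdomo et al., 2023), or ridge regularization reduces the effective dimension (Duan et al., 2024). Van der Laan and Kallus (2025) obtain stability by reweighting the data. These results do not cover arbitrary interpolating features on a reused dataset.

The closest work is Che et al. (2024), which builds on the fixed-point analysis of Xiao et al. (2022). Thomas (2022) and Brellmann et al. (2024) analyze particular random feature models in high-dimensional limits. In supervised learning, Bartlett et al. (2020) and Haas et al. (2023) give conditions under which interpolation has small bias and variance, which are the inputs to Theorem 3.3.

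Several proof ideas come from elsewhere. Bordenave et al. (2022) bounded a spectral radius through the orthogonal expansion of the characteristic polynomial, and Hachem and Louvaris (2025) and Mohanty and Rajaraman (2025) developed related arguments. We apply that expansion to rows with arbitrary internal dependence, and we use its derivative to bound the fixed point. Theorem 5.1(a) conditions on past iterates, in the spirit of Bolthausen (2014). Theorem 5.1(b) uses Gaussian comparison as in Bartlett and Mendelson (2002).

## 7. Conclusion

Under a bounded transition density, every linear model that is consistent for regression can be bootstrapped with a target network, and the result retains the regression rate. Within the setting of Theorem 3.1, no weaker condition on the task gives this guarantee. Our analysis requires independent outcomes, so it does not cover trajectories whose next states are also training inputs. The control results bound the error of the iterates but do not show convergence to a point. Whether Theorem 5.1(b) can be extended to every consistent model remains open.

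## A. Appendix

### A.1 Determinants of Matrices with Independent Rows

Say that a random complex $n\times n$ matrix $X$ has *size* $\tau$ if its rows are independent and centered, and there is a deterministic positive semidefinite matrix $\Sigma$ with

$$\operatorname{tr}\Sigma\le\tau,\qquad \mathbb E|(Xa)_i|^2\le a^*\Sigma a\quad\text{for all }i\text{ and all }a\in\mathbb C^n .$$

**Lemma A.1.** *If $X$ has size $\tau<1$, then $\mathbb E|\det(I-X)-1|^2\le\tau/(1-\tau)$.*

*Proof.* Expand in principal minors:

$$\det(I-X)-1=\sum_{J\neq\emptyset}(-1)^{|J|}\det X_J .$$

The minor $\det X_J$ depends only on the rows in $J$ and is linear in each of them. If $J\ne J'$, some row belongs to exactly one of the two sets. Integrating over that row shows that the two minors are orthogonal in $L^2$.

Fix $J$ with $|J|=k$. Given its other rows, $\det X_J$ is a linear form in any one row. Replacing that row by an independent Gaussian row whose second-moment form is $\Sigma_J$ therefore cannot decrease $\mathbb E|\det X_J|^2$. Replace the rows one at a time. With $G$ a $k\times k$ matrix of independent standard complex Gaussians, this gives

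$$\mathbb E|\det X_J|^2\le\mathbb E|\det(G\Sigma_J^{1/2})|^2=k!\det\Sigma_J\le k!\prod_{j\in J}\Sigma_{jj}.$$

The last step is Hadamard's inequality. The sum of these bounds over $|J|=k$ is at most $\tau^k$. Summing over $k\ge1$ proves the lemma. ∎

**Lemma A.2.** *Let $X$ have size $1/8$ and $Y$ have size $\tau'$. Suppose that the pairs formed by their $i$-th rows are independent over $i$. Then*

$$\mathbb E\Big|\tfrac{d}{dt}\det(I-X-tY)\big|_{t=0}\Big|^2\le8\tau' .$$

*Proof.* We may assume $\tau'>0$. Let $\Sigma,\Sigma'$ be the bounding matrices, and take complex $t$ with $|t|^2=1/(8\tau')$. Then $X+tY$ has bounding matrix $2\Sigma+2|t|^2\Sigma'$, so it has size $1/2$. Lemma A.1 gives $\mathbb E|\det(I-X-tY)-1|^2\le1$. Average over this circle of values of $t$. By Parseval's identity, the coefficient of $t$ has second moment at most $|t|^{-2}$. ∎

### A.2 Target TD Convergence Proof

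We prove the stability claim of Theorem 3.3.

**Reduction to the spectral radius.** Put $\tilde U=(I-\eta M^\top M/n)^m$. One window of (2) is the map

$$\theta\mapsto\tilde U\theta+(I-\tilde U)M^\dagger(R+\gamma N\theta).$$

On the row space of $M$, which is finite-dimensional, $\tilde U\to0$ as $m\to\infty$. The linear part of the map therefore tends to $\gamma M^\dagger N$, whose nonzero eigenvalues are those of $\gamma W$.

If $\rho(\gamma W)<1$, the window map has spectral radius below one for large $m$. Since $\theta^*$ is fixed by every step of (2), the iterates converge to it. If $\rho(\gamma W)>1$, the spectral radius exceeds one for large $m$, and the initial points with bounded orbits lie in a proper affine subspace.

**Two consequences of coverage.** By (1), $\|Pf\|_\infty\le\sqrt C\|f\|$. Since $P$ does not increase the sup norm, $\|P^k\|\le\sqrt C$ for all $k\ge0$. Hence

$$\|(I-zP)^{-1}\|\le\frac{\sqrt C}{1-|z|}\qquad\text{for }|z|<1. \tag{4}$$

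Define $P_nf=(Pf(x_i))_i$ and $\bar W=\mathbb EW=P_nL$. For a deterministic matrix $T$, the $i$-th entry of $(W-\bar W)Ta$ is $(LTa)(x_i')$ minus its mean. Its second moment is at most $C\|LTa\|^2$. Therefore

$$(W-\bar W)T\ \text{ has size }\ C\|LT\|_{\mathrm{HS}}^2. \tag{5}$$

Note also that $\|L\|_{\mathrm{HS}}^2=V$.

**Removing the mean.** Let $B=LP_n=\Pi P$, so that $\|B-P\|=\beta$. Put $t=(1+\gamma)/2$. From (4), the bound $\Lambda\beta\le1/4$ and a Neumann series,

$$\|(I-zB)^{-1}\|\le4\Lambda\ \text{ for }|z|\le t,\qquad\|(I-\gamma B)^{-1}\|\le2\Lambda. \tag{6}$$

The operators $LP_n$ and $P_nL$ have the same nonzero eigenvalues. So $I-z\bar W$ is invertible for $|z|\le t$, and

$$L_z:=L(I-z\bar W)^{-1}=(I-zB)^{-1}L .$$

Set $X(z)=z(W-\bar W)(I-z\bar W)^{-1}$ and $f(z)=\det(I-X(z))$. Then

$$I-zW=(I-X(z))(I-z\bar W). \tag{7}$$

By (5) and (6), $X(z)$ has size $\tau=16C\Lambda^2V$ for $|z|\le t$. We may assume $\tau\le1/8$, since otherwise the probability bound in the theorem is negative.

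**Excluding zeros.** The function $f$ is analytic on a neighborhood of $\{|z|\le t\}$. Write $f(z)-1=\sum_kf_kz^k$. Parseval's identity and Lemma A.1 give

$$\mathbb E\sum_k|f_k|^2t^{2k}\le8\tau/7.$$

We have $1-\gamma^2/t^2\ge1/(2h)$, so the Cauchy–Schwarz inequality yields

$$\mathbb E\sup_{|z|\le\gamma}|f(z)-1|^2\le\frac{16h\tau}{7}.$$

Let $\mathcal E$ be the event that $|f(z)-1|\le1/2$ for all $|z|\le\gamma$. By Markov's inequality, $\mathcal E$ fails with probability at most $64h\tau/7\le150C^2h^3V$. On $\mathcal E$, equation (7) shows that $I-zW$ is invertible for all $|z|\le\gamma$. Thus $\rho(\gamma W)<1$. ∎

### A.3 Bound on the Value Estimation Error

We keep the notation of A.2. Define the noiseless fixed point by

$$\bar y=(I-\gamma\bar W)^{-1}(r(x_i))_i,\qquad \bar Q=L\bar y.$$

Then $\bar Q=\Pi r+\gamma B\bar Q$, while $\Pi q_\pi=\Pi r+\gamma Bq_\pi$. Hence $(I-\gamma B)(\bar Q-q_\pi)=\Pi q_\pi-q_\pi$. Writing $e_\pi=\|\Pi q_\pi-q_\pi\|$, we obtain

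$$\|\bar Q-q_\pi\|\le2\Lambda e_\pi. \tag{8}$$

Let $\xi_i=r_i+\gamma\bar Q(x_i')-\bar y_i$. This variable is centered and depends only on transition $i$. By (1) and (8), its standard deviation is at most $\tilde\sigma=\sigma+2\sqrt C\Lambda e_\pi$. Since $\xi=R-(I-\gamma W)\bar y$, equation (7) gives, on $\mathcal E$,

$$\hat Q-\bar Q=L(I-\gamma W)^{-1}\xi=\frac{L_\gamma\operatorname{adj}(I-X(\gamma))\,\xi}{f(\gamma)} .$$

Here $\operatorname{adj}$ denotes the adjugate matrix.

Fix a point $x$, and write $(L_\gamma y)(x)=a^\top y$. The matrix $Y=\xi a^\top$ has size $\tilde\sigma^2|a|^2$, and

$$\tfrac{d}{du}\det(I-X(\gamma)-uY)\big|_{u=0}=-a^\top\operatorname{adj}(I-X(\gamma))\,\xi .$$

Apply Lemma A.2 and integrate over $x$:

$$\mathbb E\|L_\gamma\operatorname{adj}(I-X(\gamma))\xi\|^2\le8\tilde\sigma^2\|L_\gamma\|_{\mathrm{HS}}^2\le32\tilde\sigma^2\Lambda^2V .$$

On $\mathcal E$ we have $|f(\gamma)|\ge1/2$. Outside a further event of probability $\delta$, Markov's inequality therefore gives

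$$\|\hat Q-\bar Q\|\le12\Lambda\tilde\sigma\sqrt{V/\delta}\le\frac{\Lambda}{\sqrt\delta}\big(12\sigma\sqrt V+3e_\pi\big).$$

The last step uses $C\Lambda^2V\le1/128$. Adding (8) completes the proof of Theorem 3.3. ∎

### A.4 Proof of the Equivalence

**Lemma A.3.** *For a consistent model, $V\to0$ in probability. So does $\beta$ under (1), and so does $\beta^*$ under (3).*

*Proof.* The claim about $V$ is immediate from Definition 2.1. Under (1), choose a jointly measurable density $p(x,x')\le C$ of $P$, and write $p_{x'}=p(\cdot,x')$. By the Cauchy–Schwarz inequality,

$$\beta^2\le\int\|\Pi p_{x'}-p_{x'}\|^2\,d\lambda(x').$$

Consider the linear maps $g\mapsto\mathbf 1_{\Omega_n}(\Pi g-g)$, from bounded measurable functions to square-integrable functions of the inputs and $x$. They are bounded for large $n$, because $\|\Pi g\|^2\le nV\|g\|_\infty^2$. They converge pointwise to zero, so the uniform boundedness principle bounds their norms uniformly.

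It follows that $\mathbb E[\mathbf 1_{\Omega_n}\|\Pi p_{x'}-p_{x'}\|^2]$ is bounded uniformly in $x'$ and large $n$. It tends to zero for each $x'$, so dominated convergence gives $\mathbb E[\mathbf 1_{\Omega_n}\beta^2]\to0$.

Under (3), take densities with respect to $\nu$. The same argument applies to the bound

$$\beta^*\le\|\Pi r-r\|+h\Big(\int\|\Pi p_{s'}-p_{s'}\|^2d\nu(s')\Big)^{1/2}.\qquad∎$$

*Proof of Theorem 3.1.* Assume statement 1, and redefine $P(\cdot\mid x)$ as $\lambda$ on the exceptional null set. This changes neither the law of the data nor $q_\pi$ outside that set. Lemma A.3 and Theorem 3.3, applied conditionally on the inputs, give statement 3. Statement 3 contains statement 2. It remains to construct a divergent consistent model when statement 1 fails.

**Poorly covered rectangles.** Let $\mu$ be the law of $(x_1,x_1')$. Suppose that $\mu(A\times A')\le C\lambda(A)\lambda(A')$ held for all measurable rectangles. Then, for almost every $x$, we would have $P(A'\mid x)\le C\lambda(A')$ on a countable generating algebra. By the monotone class theorem this would give statement 1.

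So for each $k$ there is a rectangle $E_k=A_k\times A_k'$ with

$$\mu(E_k)>k^8\lambda(A_k)\lambda(A_k').$$

Split $A_k$ into two parts of equal measure, and keep one for which the inequality still holds. Then $0<\mu(E_k)\le1/2$.

**The model.** Take nested partitions that generate the σ-algebra of $\mathcal X$, with the $k$-th having at most $k$ cells. Let $\ell_j^0$ be the histogram weights of the $k$-th partition. They average the labels within each cell and vanish on cells with no input. Define $\ell_j(x_i)=\mathbf 1[i=j]$, and at all other points put

$$\ell_j(x)=\ell_j^0(x)+\frac{k^3(-1)^j}{\sqrt{n\,\mu(E_k)}}\,\mathbf 1_{E_k}(x_j,x).$$

The features $\phi=(\ell_1,\dots,\ell_n)$ have $M=I$, so their weights are exactly the $\ell_j$.

**Consistency.** If a cell has mass $p>0$ and contains $Z$ inputs, then $\mathbb E[\mathbf 1_{Z>0}/Z]\le2/(np)$ and $\mathbb P(Z=0)\le1/(np)$. The expected squared bias plus variance of the histogram is therefore at most

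$$2\|g-g_k\|^2+c\,(1+\|g\|_\infty^2)\,k/n,$$

where $g_k$ is the conditional expectation of $g$ given the partition. Martingale convergence gives $\|g-g_k\|\to0$.

The added weights have expected total squared norm $k^6\lambda(A_k)\lambda(A_k')/\mu(E_k)\le k^{-2}$. Because the signs alternate,

$$\mathbb E\Big(n^{-1/2}\sum_j(-1)^j\mathbf 1_{A_k}(x_j)g(x_j)\Big)^2\le2\lambda(A_k)\|g\|_\infty^2 .$$

Their contribution to $\Pi g$ thus has mean square at most $2\|g\|_\infty^2/k^2$. The model is consistent whenever $k=k_n\to\infty$ and $k_n/n\to0$.

**Divergence.** Almost surely no $x_i'$ is an input, by the two opening assumptions of the theorem. Hence $W=W_0+W_1$, where $W_0$ is substochastic of rank at most $k$ and $W_1$ has rank at most one. In particular, $|\operatorname{tr}W_0|\le k$. For fixed $k$,

$$\operatorname{tr}W_1=\frac{k^3}{\sqrt{n\,\mu(E_k)}}\sum_j(-1)^j\mathbf 1_{E_k}(x_j,x_j')$$

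converges in law to a centered Gaussian with variance $k^6(1-\mu(E_k))\ge k^6/2$. For all sufficiently large $n$, we therefore have $|\operatorname{tr}W_1|>k^2$ with probability at least $1-2/k$. On that event,

$$\rho(W)\ge\frac{|\operatorname{tr}W|}{\operatorname{rank}W}\ge\frac{k^2-k}{k+1}.$$

Letting $k_n$ grow slowly enough gives a consistent model with $\rho(W)\to\infty$ in probability. By the reduction in A.2, statement 2 fails. ∎

### A.5 Short Window Convergence Proof

We prove Theorem 4.1. In the coordinates $u=M\theta$, one window is

$$u\mapsto Uu+(I-U)(R+\gamma Wu).$$

Its linear part is $G=U+\gamma(I-U)W$. For $|z|\le1$, put $F(z)=z(I-U)(I-zU)^{-1}$. Then

$$\det(I-zG)=\det(I-zU)\,\det(I-\gamma WF(z)). \tag{9}$$

**Bounds on $F$.** The matrix $U$ is symmetric with eigenvalues $a\in[0,1-\omega]$. For $|z|\le1$ we have $|1-za|\ge1-a\ge\omega$ and $|1-za|\ge|1-z|/2$. The corresponding eigenvalues of $F$, $F-zI$ and $F'$ are

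$$\frac{z(1-a)}{1-za},\qquad-\frac{z(1-z)}{1-za}\,a,\qquad\frac{1-a}{(1-za)^2}.$$

It follows that

$$\|F\|\le1,\qquad|(F-zI)y|\le2|Uy|,\qquad\|F'\|\le\min\{1/\omega,\ 2/|1-z|\}.$$

Since $|1-e^{is}|\ge2|s|/\pi$ for $|s|\le\pi$,

$$\oint_{|z|=1}\|F'(z)\|\,|dz|\le2\pi\log(e/\omega). \tag{10}$$

**Removing the mean.** Let $B_z=LF(z)P_n$. Then $\|B_z-zP\|\le\beta+2\kappa\epsilon_m$. By (4) and the hypothesis, $\|(I-\gamma B_z)^{-1}\|\le2\Lambda$ on the closed unit disc. As in A.2, $I-\gamma\bar WF$ is invertible there. Now set

$$L_z=LF(I-\gamma\bar WF)^{-1}=(I-\gamma B_z)^{-1}LF,\qquad X(z)=\gamma(W-\bar W)F(I-\gamma\bar WF)^{-1},$$

and $f(z)=\det(I-X(z))$. We have $I-\gamma WF=(I-X)(I-\gamma\bar WF)$. By (9), it suffices to show that $f$ has no zero in the closed unit disc.

Differentiation gives $L_z'=(I-\gamma B_z)^{-1}(LF'+\gamma LF'P_nL_z)$. Using $\|P_ng\|_n\le\sqrt C\|g\|$, we obtain

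$$\|L_z\|_{\mathrm{HS}}\le2\Lambda\sqrt V,\qquad\|L_z'\|_{\mathrm{HS}}\le2\Lambda\sqrt V\,(1+2\kappa\sqrt C\Lambda)\,\|F'(z)\| .$$

By (5), $X(z)$ has size $4C\Lambda^2V$. We may assume this is at most $1/8$, since otherwise the claim is vacuous. Also by (5), $X'(z)$ has size $C\|L_z'\|_{\mathrm{HS}}^2$.

**Excluding zeros.** By the maximum principle,

$$\sup_{|z|\le1}|f(z)-1|\le|f(1)-1|+\oint_{|z|=1}|f'(z)|\,|dz| .$$

Lemma A.1 bounds the first term in $L^2$. Lemma A.2, with $Y=X'(z)$, gives $\mathbb E|f'(z)|^2\le8C\|L_z'\|_{\mathrm{HS}}^2$. Minkowski's inequality and (10) then yield

$$\mathbb E\sup_{|z|\le1}|f(z)-1|^2\le c\,(1+\kappa)^2C^4h^4V\log^2(e/\omega).$$

By Markov's inequality, $f$ has no zero with the stated probability. On that event $\rho(G)<1$. Since $I-G=(I-U)(I-\gamma W)$, the limit is $\theta^*$. ∎

### A.6 Features That Memorize

*Proof of Proposition 3.4.* Put $t=n^{-1/3}$ and $\alpha=n^{-1/2}$. Let $\Psi$ have rows $\psi(x_i)^\top$, let $T$ be the Gram matrix of $\zeta$, and define

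$$H=\Psi^\top T^{-1}\Psi/n+tI.$$

The expected squared Hilbert–Schmidt distance between $\Psi^\top\Psi/n$ and its mean is at most $1/n$. The distance is therefore at most $t$ with probability at least $1-n^{-1/3}$. Let $\Omega_n$ be the intersection of this event with the event in the hypothesis. On $\Omega_n$, the matrix $MM^\top$ is invertible, and $\|\psi^\top\theta\|^2\le2\theta^\top H\theta$ for all $\theta$.

Write the minimum-norm interpolant of $y$ as $(\theta,w)$. Eliminating $w$ shows that $\theta$ minimizes

$$t|\theta|^2+(y-\Psi\theta)^\top T^{-1}(y-\Psi\theta)/n,$$

where the second term equals $t|w|^2$. Thus $\theta=H^{-1}\Psi^\top T^{-1}y/n$.

The objective at zero is at most $2\|y\|_n^2$, and it exceeds the minimum by $\theta^\top H\theta$. The two parts of the fitted function therefore satisfy

$$\|\psi^\top\theta\|\le2\|y\|_n,\qquad\|n^{1/3}\zeta^\top w\|\le\sqrt{2\alpha}\,\|y\|_n .$$

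This gives $\kappa\le3$ for $n\ge4$.

If the labels are independent fair signs, then

$$\mathbb E\|\psi^\top\theta\|^2\le\frac2t\,\mathbb E|\Psi^\top T^{-1}y/n|^2\le\frac8{nt}.$$

Hence $V\le16/(nt)+4\alpha\le20n^{-1/2}$.

If $y=\Psi\theta_0$, then $\theta-\theta_0=-tH^{-1}\theta_0$, so $\|\psi^\top(\theta-\theta_0)\|^2\le2t|\theta_0|^2$. For bounded $g$ and $g_0=\psi^\top\theta_0$, it follows that

$$\|\Pi g-g\|\le3\big\|((g-g_0)(x_i))_i\big\|_n+\|g-g_0\|+(\sqrt{2t}+\sqrt{2\alpha})|\theta_0| .$$

Take mean squares on $\Omega_n$, let $n\to\infty$, and then let $g_0\to g$ in $L^2(\lambda)$. ∎

*Proof of Corollary 4.2.* For large $n$, on $\Omega_n$ we have $\|K\|\le2$ and $\omega\ge t/4$. So $\eta=1/2$ is admissible, and $V\log^2(e/\omega)\to0$.

Fix $\delta>0$. Approximate the density $p$ within $\delta$ in $L^2(\lambda\otimes\lambda)$ by a finite sum

$$\tilde p(x,x')=\sum_l\psi(x)^\top\theta_l\,g_l(x').$$

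For every parameter $\theta$, we have $\|UM\theta\|_n^2\le\|UKU\|\,|\theta|^2\le|\theta|^2/m$. Therefore

$$\epsilon_m\le\Big(\frac1n\sum_i\|(p-\tilde p)(x_i,\cdot)\|^2\Big)^{1/2}+\frac1{\sqrt m}\sum_l|\theta_l|\,\|g_l\| .$$

By the law of large numbers, the first term is at most $2\delta$ with probability tending to one. The second is at most $\delta$ once $m\ge m_0$, where $m_0$ does not depend on $n$.

Choose $\delta=1/(72\Lambda)$, so that $2\kappa\Lambda\epsilon_m\le1/4$. Lemma A.3 and Theorems 4.1 and 3.3 now give the result. ∎

### A.7 Proofs for Q-learning

**Error propagation.** Let $\mathcal TQ=r+\gamma Pv_Q$. This map fixes $q^*$ and is a $\gamma$-contraction in the sup norm. By (3), it also satisfies $\|\mathcal TQ-\mathcal TQ'\|_\infty\le\gamma\sqrt C\|Q-Q'\|$.

Put $e_j=\|Q_{j+1}-\mathcal TQ_j\|$ and $d_j=\|\mathcal TQ_j-q^*\|_\infty$. Then $d_0\le\gamma h$ and $d_{j+1}\le\gamma\sqrt Ce_j+\gamma d_j$. Hence

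$$\|Q_k-q^*\|\le e_{k-1}+d_{k-1}\le\gamma^kh+\sqrt C\sum_{j<k}\gamma^{k-1-j}e_j. \tag{11}$$

Write $Q_j=Lu_j$. The labels $y_j$ are bounded by $h$, and $u_{j+1}=y_j+U(u_j-y_j)$ with $\|U\|\le1/(3\sqrt n)$. By induction, $\|u_j\|_n\le2h$. Since $\kappa\le\sqrt{nV}$, we also get $\|Q_{j+1}-Ly_j\|\le h\sqrt V$.

Let $v_j$ be the function used for bootstrapping in window $j$. Define $\xi(v)=(v(s_i')-Pv(x_i))_i$. Then

$$e_j\le\beta^*+h\sqrt V+\|L\xi(v_j)\|+2h/b, \tag{12}$$

where the last term is absent without rounding.

*Proof of Theorem 5.1(a).* Let $\mathcal H_j$ be generated by the rounded values $v_l(s_i')$ for all $l<j$ and all $i$. It determines $Q_j$ and $v_j$.

Every atom of $\mathcal H_j$ is a product event $\{s_i'\in A_i\text{ for all }i\}$. This follows by induction: on one atom $v_j$ is a fixed function, and revealing its values intersects each $A_i$ with a level set. The next states are therefore independent given $\mathcal H_j$. Let $p_i^j$ be their conditional densities with respect to $\nu$.

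Conditioning on one of at most $b$ values divides a density's upper bound by the probability of that value. Averaging over the values gives

$$\mathbb E\big[\|p_i^{j+1}\|_\infty\mid\mathcal H_j\big]\le b\,\|p_i^j\|_\infty.$$

Consequently,

$$\mathbb E\|p_i^j\|_{L^2(\nu)}^2\le\mathbb E\|p_i^j\|_\infty\le Cb^j. \tag{13}$$

With inner products taken in $L^2(\nu)$, decompose

$$\xi(v_j)_i=\big(v_j(s_i')-\langle p_i^j,v_j\rangle\big)+\langle p_i^j-p_i^0,v_j\rangle .$$

Given $\mathcal H_j$, the first terms are independent and centered. Their image under $L$ has mean square at most $h^2V$. The image of the second terms has norm at most $h\|\sum_i\ell_i\otimes(p_i^j-p_i^0)\|_{\mathrm{HS}}$.

Given $\mathcal H_l$, the increment $p_i^{l+1}-p_i^l$ is a centered function of $s_i'$ alone. These increments are thus orthogonal over all pairs $(i,l)$. By (13),

$$\mathbb E\Big\|\sum_i\ell_i\otimes(p_i^j-p_i^0)\Big\|_{\mathrm{HS}}^2=\sum_i\|\ell_i\|^2\,\mathbb E\|p_i^j-p_i^0\|_{L^2(\nu)}^2\le Cb^jV .$$

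So $\mathbb E\|L\xi(v_j)\|\le2h\sqrt{Cb^jV}$. Substitution into (12) and (11) proves the claim. ∎

*Proof of Theorem 5.1(b).* By (11) and (12), it suffices to bound the mean of

$$\Delta=\sup_{\|u\|_n\le2h}\|L\xi(v_{Lu})\|=\sup_{\|u\|_n\le 2h,\ \|f\|\le1}\ \sum_iw_i\,\xi(v_{Lu})_i,\qquad w_i=\langle\ell_i,f\rangle .$$

Here $|w_i|\le\|\ell_i\|$ and $|w|^2\le\kappa^2/n$. Choose deterministic thresholds $t_i$, and let $\tilde w_i$ be $w_i$ clipped to $[-t_i,t_i]$. Replacing $w$ by $\tilde w$ costs at most $2h\sum_i|w_i-\tilde w_i|$.

By symmetrization, the mean of the remaining supremum is at most

$$\sqrt{2\pi}\ \mathbb E\sup_{u,f}\sum_ig_i\,\tilde w_i\,v_{Lu}(s_i'),$$

where the $g_i$ are independent standard Gaussians. For two indices $(u,f)$ and $(u',f')$,

$$\big(\tilde w_iv_{Lu}(s_i')-\tilde w_i'v_{Lu'}(s_i')\big)^2\le2h^2(w_i-w_i')^2+2t_i^2\sum_a\big(L(u-u')\big)(s_i',a)^2 .$$

The Sudakov–Fernique inequality states that a centered Gaussian process with smaller mean-square increments has a smaller expected supremum (Vershynin, 2018, Theorem 7.2.11). Apply it conditionally on the data. With further independent standard Gaussians $g_{ia}$, the Gaussian supremum above has mean at most

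$$\sqrt2\,h\,\mathbb E\Big\|\sum_ig_i\ell_i\Big\|+\sqrt2\,\mathbb E\sup_u\sum_{i,a}g_{ia}t_i(Lu)(s_i',a)\le\sqrt2\,h\Big(\sqrt V+2\sqrt{nCV\textstyle\sum_it_i^2}\Big).$$

The last step uses $|u|\le2h\sqrt n$ and $\sum_a\mathbb E\,\ell_j(s_i',a)^2\le C\|\ell_j\|^2$.

With $t_i=\|\ell_i\|$, clipping costs nothing, and $\mathbb E\Delta\le ch(\sqrt V+\sqrt{Cn}\,V)$. With $t_i=t$ for all $i$, it costs at most $2h\kappa^2/(nt)$. Choosing $nt=\kappa(CV)^{-1/4}$ then gives $\mathbb E\Delta\le ch(\sqrt V+\kappa(CV)^{1/4})$. The case $V=0$ is trivial. ∎

*Proof of Corollary 5.2.* Define $q_0=0$ and $q_{j+1}=r+\gamma P\bar v_j$, where $\bar v_j$ is $v_{q_j}$ rounded with the cut points of update $j$. Contraction gives

$$\|q_k-q^*\|_\infty\le\gamma^kh+2h^2/b.$$

The cut points of update $j$ have continuous laws and are independent of $q_j$. Almost surely, therefore, $v_{q_j}(s)$ avoids them for $\nu$-almost every $s$. Fix cut points with this property. We show by induction that $\|Q_j-q_j\|\to0$ in probability.

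The claim holds for $j=0$. If it holds for $j$, then $\|v_j-\bar v_j\|_{L^2(\nu)}\to0$ in probability, because rounding is bounded and is continuous away from the cut points. The product structure of $\mathcal H_j$ and the bound (13) did not use linearity. Thus

$$\mathbb E\Big[\frac1n\sum_i(v_j-\bar v_j)(s_i')^2\,\Big|\,\mathcal H_j\Big]\le\|v_j-\bar v_j\|_{L^2(\nu)}^2\cdot\frac1n\sum_i\|p_i^j\|_\infty=o_{\mathbb P}(1),$$

where we also condition on the inputs.

The actual labels are therefore within $o_{\mathbb P}(1)$ of the labels $r(x_i)+\gamma\bar v_j(s_i')$ in the norm $\|\cdot\|_n$. The latter form an i.i.d. regression sample with bounded labels and regression function $q_{j+1}$. The two assumptions on the algorithm give $\|Q_{j+1}-q_{j+1}\|\to0$ in probability, which completes the induction. ∎
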